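# The Memory Cost of the Oracle Property in Nonparametric Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive model, a batch estimator can recover one component as accurately as if the others were known. This paper determines how much memory that takes in a single pass. Let the target component have smoothness $s$, let the other $p-1$ have smoothness $t\in(1/2,s]$, and let the unknown design density be bounded above and below. With $n$ observations and $S\ge p^{1+1/(2t)}$ bits, we show that the minimax squared error for the target is
$$n^{-\frac{2s}{2s+1}}+S^{-2s}+p\,(nS)^{-\frac{2t}{2t+1}},$$
up to logarithms and an arbitrarily small power of $n$ in the memory. The dimension $p$ may grow as a specified power of $n$. The lower bound holds for every one-pass algorithm. The upper bound is attained by a multilevel stochastic gradient method that removes the bias due to the other components without ever storing an accurate estimate of them.

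## 1 Introduction

Consider a stream of observations $(\boldsymbol X_i,Y_i)\in[0,1]^p\times\mathbb R$, $i=1,\dots,n$, from the model
$$Y_i=f(\boldsymbol X_i)+\varepsilon_i,\qquad f(\boldsymbol x)=\alpha+\sum_{k=1}^pf_k(x^{(k)}),\qquad \int_0^1f_k=0. \tag{1}$$
Each observation is seen once, and only $S$ bits are carried from one observation to the next. Our aim is to estimate the component $f_1$.

### 1.1 The Oracle Property

Additive models are popular because each component can be read as the effect of one covariate. The theory supporting this use began with Stone (1985). It shows that $f_1$ can be estimated as well as by an oracle who knows $\alpha,f_2,\dots,f_p$ (Mammen, Linton and Nielsen, 1999; Horowitz, Klemelä and Mammen, 2006). Wahl (2014) proved that this *oracle property* survives when $p$ grows, the other components are much rougher than $f_1$, and the design density is not smooth.

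In that generality, the standard device is undersmoothing. Dependence among the covariates lets the approximation errors of $f_2,\dots,f_p$ accumulate in the estimate of $f_1$. One therefore first fits a pilot estimator with far more coefficients than prediction would need. Smoothness of the design density can remove this need (van de Geer and Muro, 2015), but we do not assume it.

### 1.2 Online Estimation and Memory

Sieve-SGD (Zhang and Simon, 2022) and the estimator of Quan and Lin (2024) attain minimax rates in one pass with nearly minimal storage. For model (1), Chen and Klusowski (2024) introduced functional stochastic gradient descent (F-SGD). When all components have smoothness $t$, it estimates the sum $f$ at the minimax rate $pn^{-2t/(2t+1)}$ using $pn^{1/(2t+1)}$ coefficients.

This guarantee allows the whole error to fall on one component. Online smooth backfitting (Yang, Yao and Zhao, 2024) does treat individual components, but for fixed $p$ and with every component twice differentiable. Moreover, the space lower bounds of Zhang and Simon and of Quan and Lin reflect only the cost of describing the answer. They do not say what must be remembered about components that the answer never mentions.

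### 1.3 Contributions

- We find the minimax risk for one component jointly in $n$, $p$ and $S$ (Theorems 4.2 and 4.3). The other components contribute $p(nS)^{-2t/(2t+1)}$, which is their own minimax rate at sample size $nS$.

- We deduce that the oracle property costs $S_1+S_2$ bits, up to an arbitrarily small power of $n$, where
$$S_1=n^{\frac1{2s+1}},\qquad S_2=p^{1+\frac1{2t}}\,n^{\frac{s/t-1}{2s+1}}. \tag{2}$$
An undersmoothed pilot has $S_1S_2$ coefficients, so a product is replaced by a sum. When $s>2t(t+1)$, optimal estimation of one component nevertheless needs polynomially *more* memory than optimal estimation of all of $f$.

- We introduce multilevel sparsified SGD (MS-SGD), which attains these bounds. It replaces the undersmoothed pilot by a succession of sparse random pilots that are correct on average.

**Organization.** Section 2 sets out the model class and Section 3 defines MS-SGD. Section 4 states the results and compares them with earlier work. Section 5 describes what remains open. All proofs are in Section 6.

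**Notation.** We write $\|\cdot\|$ for the norm of $L^2(P_{\boldsymbol X})$ and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Other Hilbert norms are written $|\cdot|$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Constants $c,C$ depend only on $s,t,Q,\sigma,C_1,C_2$ and the exponent $\eta$ introduced below, and $n$ is always large in terms of these. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. A quantity is *negligible* if it is uniformly smaller than every power of $1/n$.

## 2 Preliminaries

### 2.1 Function Spaces

Let $\{\varphi_j\}_{j\ge1}$ be the trigonometric basis of $L^2[0,1]$ without the constant. The Sobolev ellipsoid of smoothness $u$ is
$$\mathcal W(u,Q)=\Big\{\sum_ja_j\varphi_j:\ \sum_jj^{2u}a_j^2\le Q^2\Big\}.$$

Fix $r=\lceil s\rceil$. Let $V_K$ consist of the piecewise polynomials of degree less than $r$ on $K$ equal cells of $[0,1]$. For $u\le s$ and $g\in\mathcal W(u,Q)$,
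$$\inf_{v\in V_K}\|g-v\|_2\le CK^{-u}. \tag{3}$$
Indeed, the frequencies above $K$ have norm $O(K^{-u})$. The remaining part has $r$th derivative of norm $O(K^{r-u})$, and Taylor's formula applies on each cell.

We use the Lebesgue-orthonormal Legendre basis on each cell. The vector $\psi(x)$ of basis values satisfies $|\psi(x)|^2\le r^2K$. Given a sample, the *clipped Gram matrix* is the average of $\psi\psi^\top$ with its eigenvalues truncated to $[C_1,C_2]$. It has one $r\times r$ block per cell.

### 2.2 Assumptions

**Assumption 1.** The observations are i.i.d. and $p\ge2$.

**Assumption 2.** The covariates have a density $\rho$ with $C_1\le\rho\le C_2$ on $[0,1]^p$, where $0<C_1<1<C_2$.

**Assumption 3.** For some $s\ge t>1/2$, we have $f_1\in\mathcal W(s,Q)$, $f_2,\dots,f_p\in\mathcal W(t,Q)$, and $|\alpha|\le Q$.

**Assumption 4.** $\mathbb E[\varepsilon\mid\boldsymbol X]=0$ and $\mathbb E[\varepsilon^2\mid\boldsymbol X]\le\sigma^2$, where $\sigma>0$.

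For $s=t$, this is the setting in which Chen and Klusowski prove that F-SGD is minimax optimal.

An *$S$-bit one-pass estimator* has a state $\Sigma_i$ taking at most $2^S$ values, where $S\ge1$. The state is an arbitrary measurable function of $\Sigma_{i-1}$, $(\boldsymbol X_i,Y_i)$, $i$, and an independent random seed. The output is a function of $\Sigma_n$ and the seed. The estimator may know $n$, $p$ and the constants above. Define
$$\mathcal R(n,p,S)=\inf_{\hat f_1}\ \sup\ \mathbb E\|\hat f_1-f_1\|_2^2,$$
where the infimum is over these estimators and the supremum is over all laws satisfying Assumptions 1–4.

## 3 Multilevel Sparsified Stochastic Gradient Descent

Resolving each component on $K$ cells leaves squared bias $pK^{-2t}$ and takes about $pK$ coefficients. Suppose we can keep only a random fraction $S/(pK)$ of them. The resulting pilot is a poor estimate of $f$. However, its errors reach the estimate of $f_1$ only through conditional expectations, which average over many cells. One may therefore hope to correct the bias at a variance cost of $pK/(nS)$. Balancing the two terms gives $p(nS)^{-2t/(2t+1)}$.

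There are two obstacles. First, the nuisance components confound one another, so a coefficient cannot be estimated in isolation. We use an iteration whose *mean* solves the full least squares problem. Second, fine cells must be watched for a long time, while coarse cells carry more signal and must be resampled often. We therefore give each resolution its own time scale.

Put $M=\lceil\log^2n\rceil$ and $\gamma=C_1/C_2$. Choose integers $L,J\ge1$ and $\Lambda\ge0$, and a multiple $b$ of $M$. Set
$$K_l=Lb^l,\qquad K=K_\Lambda,\qquad N_l=bpK_l^2/L\qquad(0\le l\le\Lambda).$$
A *level-$l$ cell* is one of the $K_l$ equal intervals in one coordinate. For $\theta=(\theta_1,\dots,\theta_p)$, write $F_\theta(\boldsymbol x)=\sum_k\theta_k(x^{(k)})$. Let $\mathcal V_l=\{F_\theta:\theta\in V_{K_l}^p\}$, and let $P_l$ be the $L^2(P_{\boldsymbol X})$ projection onto $\mathcal V_l$.

A *run at level $l$* is given a response $Z$, equal to $Y$ minus a stored additive function. It reads a stretch of the stream and *releases* $M^2N_l$ observations without using them. Each released observation comes with a *pilot* $\tilde g_i\in\mathcal V_l$, which estimates $P_l\mathbb E[Z\mid\boldsymbol X]$. Released observations are processed as they arrive and are never stored.

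**A run at level 0.** Let $\kappa_0$ be the reproducing kernel of $\mathcal V_0$ for the Lebesgue inner product. Start from $g=0$ and repeat the following mini-batch F-SGD step $M$ times, each time with $N_0$ new observations:
$$g\leftarrow g+\frac1{C_2N_0}\sum_i\big(Z_i-g(\boldsymbol X_i)\big)\kappa_0(\boldsymbol X_i,\cdot).$$
Then release $M^2N_0$ observations with pilot $g$.

**A run at level $l\ge1$.** Start from $\theta=0\in V_{K_l}^p$ with no active cells. Repeat the following steps $M$ times.

1. *Sample.* Independently in each level-0 cell, choose one level-$(l-1)$ cell uniformly. Cells that were already active get weight $w_c=1$. The other chosen cells become active and get weight $w_c=K_{l-1}/L$.

2. *Calibrate.* From $N_l$ new observations, compute the clipped Gram blocks of $V_{K_l}$ inside each active cell $c$. They define an inner product on the elements of $V_{K_l}$ supported in $c$. For this inner product, let $\hat\kappa_c$ be the reproducing kernel of the orthogonal complement of the polynomials of degree less than $r$ on $c$.

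3. *Update.* Perform $N_l/(M^2N_{l-1})$ runs at level $l-1$ with response $Z-F_\theta(\boldsymbol X)$. They release $N_l$ observations, with residuals $R_i=Z_i-F_\theta(\boldsymbol X_i)-\tilde g_i(\boldsymbol X_i)$. On each active cell $c$, in coordinate $k$ say, set
$$\theta_c\leftarrow\theta_c+\frac{\gamma w_c}{N_l}\sum_iR_i\,\hat\kappa_c\big(X_i^{(k)},\cdot\big). \tag{4}$$

Finally, perform $N_l/N_{l-1}$ further runs at level $l-1$ with response $Z-F_\theta(\boldsymbol X)$. Release what they release, adding $F_\theta$ to each pilot.

**The estimator.** Perform as many complete runs at level $\Lambda$ with response $Y$ as the stream allows. Suppose they release $n'$ observations. For each one, form the pseudo-response
$$\tilde Y_i=Y_i-\int_0^1\tilde g_i\big(x,X_i^{(2)},\dots,X_i^{(p)}\big)\,dx .$$
Let $\hat\Gamma_J$ be the clipped Gram matrix of $V_J$ at the released values $X_i^{(1)}$. The *MS-SGD estimator* $\hat f_1$ is the element of $V_J$ with coefficients
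$$\hat\Gamma_J^{-1}\,\frac1{n'}\sum_i\tilde Y_i\,\psi\big(X_i^{(1)}\big), \tag{5}$$
projected onto the ball $\{\|g\|_2\le Q\}$. The *oracle estimator* $\hat f_1^{\rm or}$ is defined in the same way, with $f_1(X_i^{(1)})+\varepsilon_i$ in place of $\tilde Y_i$.

## 4 Main Results

### 4.1 Oracle Inequality

**Theorem 4.1.** *Suppose Assumptions 1–4 hold, and fix $\eta>0$. Let $n^\eta\le b\le L$ and $J\le n$, and suppose*
$$bp\le L^{2t},\qquad b^2p^2\le\min\{KL^{2t-1},LK^{2t-1}\},\qquad M^3bpK^2\le nL. \tag{6}$$
*Then MS-SGD can be implemented with $\lesssim bpL+J$ bits. It has $n'\ge n(1-C/M)$ and satisfies*
$$\mathbb E\|\hat f_1-\hat f_1^{\rm or}\|_2^2\lesssim\frac J{bn}+pK^{-2t}+\frac{bK}{nL},\qquad \mathbb E\|\hat f_1^{\rm or}-f_1\|_2^2\le C\Big(J^{-2s}+\frac Jn\Big).$$

The bias is governed by the finest resolution $K$, while the memory is governed by the coarsest resolution $L$.

### 4.2 Minimax Risk with Bounded Memory

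Define
$$\Psi(n,p,S)=n^{-\frac{2s}{2s+1}}+S^{-2s}+p\,(nS)^{-\frac{2t}{2t+1}}.$$
The dimension may grow subject to
$$p^{2t+1}\le n^{\min\{1,\ t-1/2\}}. \tag{7}$$

**Theorem 4.2.** *Fix $\eta>0$ and assume (7). For every $S\ge p^{1+1/(2t)}$,*
$$\mathcal R(n,p,n^\eta S)\le C\,\Psi(n,p,S).$$
*The bound is attained by MS-SGD with $J=\lceil\min\{S,S_1\}\rceil$. This estimator also satisfies $\mathbb E\|\hat f_1-\hat f_1^{\rm or}\|_2^2=o(\Psi)$, uniformly over the model class.*

**Theorem 4.3.** *Assume (7). For every $S\ge1$,*
$$\mathcal R(n,p,S)\ge c\left\{n^{-\frac{2s}{2s+1}}+S^{-2s}+\frac{p\,(nS)^{-\frac{2t}{2t+1}}}{\log^5n}\right\}.$$
*This holds even if the noise is $N(0,\sigma^2)$ and independent of the covariates.*

The second term of $\Psi$ is at most the first exactly when $S\ge S_1$. The third is at most the first exactly when $S\ge S_2$. Since $S_2\ge p^{1+1/(2t)}$, the two theorems give the following threshold.

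**Corollary 4.4.** *Fix $\eta>0$ and assume (7). With $n^\eta(S_1+S_2)$ bits, MS-SGD has risk $O(n^{-2s/(2s+1)})$, and its mean squared distance from the oracle estimator is of smaller order. With $n^{-\eta}(S_1+S_2)$ bits, every one-pass estimator misses this rate by a power of $n$.*

**Remark 4.5.** For fixed $p$ there are three regimes, stated here in terms of exponents.

- If $s\le2t$, the memory $S_1$ needed by the oracle is enough.
- If $2t<s\le2t(t+1)$, more is necessary, but no more than the $n^{1/(2t+1)}$ that F-SGD uses to estimate all of $f$.
- If $s>2t(t+1)$, the single component is more expensive than the whole function.

**Remark 4.6.** For $s=t$, the threshold is $n^{1/(2s+1)}+p^{1+1/(2s)}$. The pilots do not depend on which component is the target, so one set of runs serves all $p$ of them. Hence $n^\eta$ times the storage of F-SGD gives every component its oracle property at once.

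### 4.3 Comparisons with Prior Estimators

| Method | Storage, up to logarithms | Risk bound for $f_1$ |
|---|---|---|
| F-SGD | $pn^{1/(2t+1)}$ | $pn^{-2t/(2t+1)}$ |
| Undersmoothed pilot, stored in full | at least $S_1S_2$ | $n^{-2s/(2s+1)}$ |
| MS-SGD | $n^\eta(S_1+S_2)$ | $n^{-2s/(2s+1)}$ |

The bound in the first row is inherited from the bound for $f$. The recent batch results of Ferrere, Gamboa and Loubes (2026) for unknown dependent designs likewise control the sum of the component errors. The second row counts the $pK$ coefficients needed to make $pK^{-2t}$ as small as the oracle rate.

Several ingredients have precedents. Unbiased sparsification inside a linear iteration is the principle of fast randomized iteration (Lim and Weare, 2017). Sampling different resolutions at different rates is the principle of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). In our problem the matrix is unknown and too large to store, and sparsification feeds back into the sampling noise. The nested runs control this feedback.

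For the lower bound, limiting the Fisher information of a short message through a sub-Gaussian score is an idea of Barnes, Han and Özgür (2020). Products of sample size and memory occur in sparse regression (Steinhardt and Duchi, 2015) and distribution testing (Diakonikolas et al., 2019). The preprint arXiv:2612.32352 bounds Fisher information by $O(S)$ per block of samples in a discrete testing problem. Our proof also obtains a bound per block. Here each observation involves all the hidden coefficients, and we split the score by an integration by parts under the posterior.

## 5 Discussion and Conclusion

We have identified the memory needed for the oracle property and the loss incurred with less. The results have several limits.

- The upper and lower bounds differ by $n^\eta$ in memory and by logarithms in risk.
- We have not determined the risk for $S<p^{1+1/(2t)}$. There, a stored approximation of $f$ no longer keeps the residual variance bounded. This regime lies below the oracle threshold.
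- We do not claim that (7) is the widest possible range of dimensions.
- MS-SGD is tuned using $n$, $s$, $t$ and the density bounds. Adaptive and anytime versions remain open, and we have not studied its numerical performance.

## 6 Proofs

### 6.1 Three Lemmas

Let $\rho_k$ be the density of $X^{(k)}$, let $\Theta=\bigoplus_kL^2(\rho_k)$, and let $\mathbf 1=(1,\dots,1)\in\Theta$. For an additive function $F$, put $\mu(F)=\int F\rho$. Let $F^\circ\in\Theta$ list its components, each centered under $\rho_k$. Comparing variances under $\rho$ and under Lebesgue measure gives
$$\gamma|F^\circ|^2\le\operatorname{Var}F(\boldsymbol X)\le\gamma^{-1}|F^\circ|^2. \tag{8}$$
Define an operator $A$ on $\Theta$ by
$$(A\theta)_j=\sum_{k\ne j}\big(\mathbb E[\theta_k(X^{(k)})\mid X^{(j)}]-\mathbb E\theta_k(X^{(k)})\big).$$
Then
$$\mathcal CF:=\big(\mathbb E[F\mid X^{(k)}]\big)_{k\le p}=\mu(F)\mathbf 1+(I+A)F^\circ. \tag{9}$$

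Call a linear map $B$ from $\Theta$ to a Hilbert space *$l$-diffuse* if $\|B\|_{\rm HS}\le1$ and
$$|Bv|\le K_l^{-1/2}|v|\quad\text{whenever $v$ is supported on one level-$l$ cell.}$$
By Cauchy–Schwarz, an $l$-diffuse map is also $(l-1)$-diffuse. We measure pilot errors in the weak seminorms $|F|_B^2=\mu(F)^2+|BF^\circ|^2$.

**Lemma 6.1.** *The map $A/C$ is $l$-diffuse for every $l$.*

*Proof.* Write the marginal densities as $\rho_k=1+u_k$ and $\rho_{jk}=1+u_j+u_k+u_{jk}$. The $u$'s are orthogonal terms in the Lebesgue ANOVA decomposition of $\rho$. Hence
$$\sum_k\|u_k\|_2^2+\sum_{j<k}\|u_{jk}\|_2^2\le\|\rho\|_2^2\le C_2.$$
It follows that $\|A\|_{\rm HS}^2\le C_1^{-2}\sum_{j\ne k}\|u_{jk}-u_ju_k\|_2^2\le C$.

Now let $v$ be supported on one level-$l$ cell of coordinate $k$. Then $\langle\theta,Av\rangle=\int vG\rho$, where $G=\sum_{j\ne k}(\theta_j-\mathbb E\theta_j)$ does not depend on $x^{(k)}$. By (8), its absolute value is at most $C_2\|v\|_{L^1}\|G\|_2\le CK_l^{-1/2}|v||\theta|$. ∎

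**Lemma 6.2.** *Let $F$ be additive and $R=\varepsilon+F(\boldsymbol X)$. Let $\beta_k=\beta_k(X^{(k)})$ be Hilbert-valued with $|\beta_k|\le\beta_*$. For either $\Omega=\sum_k|\beta_k|^2$ or $\Omega=|\sum_k\beta_k|^2$,*
$$\mathbb E[R^2\Omega]\le C(1+\|F\|^2)(\mathbb E\Omega+\beta_*^2).$$

*Proof.* The noise contributes at most $\sigma^2\mathbb E\Omega$. For the rest, Assumption 2 lets us integrate against Lebesgue measure. Let $F_k$ be the Lebesgue-centered components of $F$. Since $F-F_k$ is independent of $\beta_k$,
$$\int F^2|\beta_k|^2\le2\beta_*^2\|F_k\|_2^2+2\|F\|_2^2\int|\beta_k|^2 .$$
Summing over $k$ proves the first case.

In the second case, terms involving $\int F$ or $\int\sum_k\beta_k$ are bounded directly. So we may assume that $F$ and all $\beta_k$ are centered, at the cost of doubling $\beta_*$. In the expansion of $\int F^2\Omega$, only terms with paired indices survive. By Cauchy–Schwarz they sum to at most $3\|F\|_2^2\int\Omega+\sum_k\int F_k^2|\beta_k|^2$. ∎

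Call a random vector $\xi$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\kappa|v|^2/2}$ for all $v$. Both parts of the next lemma are standard.

**Lemma 6.3.** *Let $\xi$ be $\kappa$-sub-Gaussian.*

*(a) If $\Sigma$ takes at most $2^S$ values, then $\mathbb E|\mathbb E[\xi\mid\Sigma]|^2\le2\kappa S$.*

*(b) For any family of at most $2^S$ matrices with $0\preceq D_\varsigma\preceq I$ and $\operatorname{tr}D_\varsigma\le S$, we have $\mathbb E\max_\varsigma\xi^\top D_\varsigma\xi\le6\kappa S$.*

*Proof.* Let $m_\varsigma=\mathbb E[\xi\mid\Sigma=\varsigma]$. Jensen's inequality gives $\mathbb P(\Sigma=\varsigma)e^{\langle v,m_\varsigma\rangle}\le e^{\kappa|v|^2/2}$. Taking $v=m_\varsigma/\kappa$ yields $|m_\varsigma|^2\le-2\kappa\log\mathbb P(\Sigma=\varsigma)$, and averaging proves (a).

For (b), let $G$ be an independent standard Gaussian vector. For each matrix $D$ in the family,
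$$\mathbb Ee^{\xi^\top D\xi/(4\kappa)}=\mathbb Ee^{\langle D^{1/2}G,\xi\rangle/\sqrt{2\kappa}}\le\det(I-D/2)^{-1/2}\le e^{S/2}.$$
Sum over the family and apply Jensen's inequality. ∎

### 6.2 Analysis of a Run

Assume the conditions of Theorem 4.1. They imply $p,K,N_\Lambda\le n$ and $\Lambda\le1/\eta$. We may therefore lose a power of $\log n$ at each level. Put
$$\Delta_l=\min\Big\{\frac L{K_l},\frac{LK}{pK_l^2}\Big\},\qquad\tau_l^2=\frac{K_l}{N_l}.$$
The sequence $\Delta_l$ is nonincreasing, while $\Delta_lN_l=b\min\{pK_l,K\}$ is nondecreasing. Also
$$\tau_l^2\le\Delta_l,\qquad\Delta_l+p\tau_l^2\le2L/K_l. \tag{10}$$

For the analysis, define the calibration matrices on all cells, active or not. Replace a block by its population value whenever its error exceeds $M\tau_l$. Before clipping, each entry is an average of $N_l$ variables with size and variance $O(K_l)$. Clipping does not increase the Frobenius error. By Bernstein's inequality, the probability that any replacement ever occurs is negligible. The final output is bounded, so it suffices to analyze this modified procedure.

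For additive $h$, define
$$\mathcal N_l(h)=1+\frac{\|h\|^2}n+\|h-P_0h\|^2+\sum_{j=1}^l\frac{\|(P_j-P_{j-1})h\|^2}{\Delta_j}.$$

**Proposition 6.4.** *Consider a run at level $l$ with response $Z=h(\boldsymbol X)+\varepsilon$. Let $\bar g$ be the average of its pilots, and put $\mathcal N=\mathcal N_l(h)$. Then:*

*(i) $\|\mathbb E\bar g-P_lh\|^2/\mathcal N$ is negligible;*

*(ii) $\mathbb E\|\tilde g_i-P_lh\|^2\lesssim\mathcal N/b$ for each pilot;*

*(iii) $\mathbb E|\bar g-P_lh|_B^2\lesssim\mathcal N\Delta_l/L$ for every $l$-diffuse $B$.*

*Proof.* A run never uses the observations it releases. Given its pilots, those observations are therefore i.i.d. with the original law. We argue by induction on $l$.

**Level 0.** Work in $(\mathcal V_0,\|\cdot\|_2)$. Let $H_0g$ be the Lebesgue projection of $\rho g$ onto $\mathcal V_0$, and put $U=I-H_0/C_2$. Then $\|U\|\le1-\gamma$. The error $e_m=g_m-P_0h$ satisfies $e_m=Ue_{m-1}+\nu_m$, where $\nu_m$ is conditionally centered. Since $\kappa_0(\boldsymbol x,\boldsymbol x)\le CpL=CN_0/b$,
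$$\mathbb E\|e_m\|_2^2\le(1-\gamma)^2\,\mathbb E\|e_{m-1}\|_2^2+\frac Cb\big(\mathcal N+\mathbb E\|e_{m-1}\|_2^2\big).$$
Moreover $\|e_0\|_2^2\le Cn\mathcal N$ and $\mathbb Ee_M=U^Me_0$. This proves (i) and (ii). It also shows that $\mathbb E\|e_{m-1}\|_2^2\le C\mathcal N$ for $m>M/2$. The earlier steps contribute only a negligible multiple of $\mathcal N$ to $\mathbb E\|e_M\|_2^2$.

For (iii), let $\tilde Bg=(\mu(g),Bg^\circ)$, so that $\|\tilde B\|_{\rm HS}\le C$. Let $v$ be a polynomial on one level-0 cell of coordinate $k$. Then $|\tilde Bv|\le CL^{-1/2}\|v\|_2$. The function $H_0v$ is the projection of $\rho_kv$ onto $V_L$, which lives on the same cell, plus a remainder of norm at most $C_2\|v\|_{L^1}$.

By induction on $j$, it follows that $U^jv$ is a function on that cell of norm at most $\|v\|_2$, plus a remainder of norm at most $jL^{-1/2}\|v\|_2$. Hence $|\tilde BU^jv|\lesssim L^{-1/2}\|v\|_2$ for $j\le M$.

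Now $\kappa_0(\boldsymbol x,\cdot)=1+\sum_k(\psi(x^{(k)})^\top\psi-1)$. Thus $\tilde BU^j\kappa_0(\boldsymbol X,\cdot)=\sum_k\beta_k$, with $\beta_*\lesssim1$ and $\mathbb E|\sum_k\beta_k|^2\le C_2\|\tilde B\|_{\rm HS}^2$. Lemma 6.2 gives $\mathbb E|\tilde BU^j\nu_m|^2\lesssim\mathcal N/N_0$ for $m>M/2$. Since $1/N_0\le\Delta_0/L$, summing over $m$ proves (iii).

**Level $l\ge1$.** Write $\Delta=\Delta_l$ and $\tau=\tau_l$. For the rest of the proof, "cell" and "diffuse" refer to level $l-1$. An operator is *local* if it preserves the functions supported on each cell.

*Step 1: the recursion.* Let $\Pi_j$ be the orthogonal projection of $\Theta$ onto $V_{K_j}^p$, and let $T=\Pi_l-\Pi_{l-1}$. Let $\Phi(\boldsymbol x)=\sum_k\Phi_k(x^{(k)})\in V_{K_l}^p$ represent evaluation, so that $\langle\theta,\Phi(\boldsymbol x)\rangle=F_\theta(\boldsymbol x)$ on $V_{K_l}^p$. We have $|\Phi_k|^2\le CK_l$.

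At step $m$, the kernels in (4) equal $\hat T_m\Phi_k$ for a local operator $\hat T_m=\hat T_m\Pi_l$. In Legendre coordinates on one cell,
$$\hat T_m=\big(\hat\Gamma^{-1}-\iota(\iota^\top\hat\Gamma\iota)^{-1}\iota^\top\big)\Gamma .$$
Here $\Gamma$ and $\hat\Gamma$ are the population and clipped Gram matrices, and $\iota$ is the inclusion of the polynomials on the cell. The formula gives $T$ when $\hat\Gamma=\Gamma$. Every $w$ in its range satisfies $\iota^\top\hat\Gamma w=0$. Therefore
$$\|\hat T_m-T\|\lesssim\tau,\qquad|\hat T_m\mathbf 1|\lesssim\tau\sqrt p\le1,\qquad|\Pi_{l-1}w|\lesssim\tau|w|\quad(w\in\operatorname{ran}\hat T_m). \tag{11}$$
The operators $\hat T_1,\dots,\hat T_M$ are independent of all the other observations and random choices in the run. We condition on them.

Define $H\theta=T\mathcal C(I-P_{l-1})F_{T\theta}$. This operator is symmetric, with quadratic form $\|(I-P_{l-1})F_{T\theta}\|^2$. By (8), $\gamma T\preceq H\preceq T/\gamma$. For $G\in\mathcal V_{l-1}$, (9) gives $\mathbb E[F_{T\theta}G]=\langle AT\theta,G^\circ\rangle$. Consequently
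$$\|P_{l-1}F_{T\theta}\|\le C|AT\theta|,\qquad|(H-T)\theta|\le C|AT\theta|. \tag{12}$$
Choose $\theta^*\in\operatorname{ran}T$ with $(I-P_{l-1})F_{\theta^*}=(P_l-P_{l-1})h$. Then $|\theta^*|^2\le C\Delta\mathcal N$.

Let $\theta_m$ be the $m$th iterate and $e_m=\theta_m-\theta^*$. Let $\zeta_m\in\mathcal V_{l-1}$ be $P_{l-1}(h-F_{\theta_{m-1}})$ minus the average pilot in batch $m$. The full gradient of that batch is
$$G_m=\frac1{N_l}\sum_iR_i\Phi(\boldsymbol X_i)=-He_{m-1}+\Pi_l\mathcal C\zeta_m+\nu_m,$$
where $\nu_m$ is centered given the past and the pilots.

Let $W_m$ multiply each active cell by its weight and every other cell by zero. Then (4) reads
$$e_m=U_me_{m-1}+\gamma\xi_m,\qquad U_m=I-\gamma\hat T_mH, \tag{13}$$
with
$$\xi_m=\hat T_m\mathcal C\zeta_m+\hat T_m\nu_m+(W_m-I)\hat T_mG_m .$$
Given the past, $W_m$ has mean $I$ and is independent of $G_m$. The choices in different level-0 cells are independent. So for any fixed linear map $B$ and vector $G$, conditionally on the past,
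$$\mathbb E|B(W_m-I)G|^2\le\frac{K_{l-1}}L\sum_{c\ \rm inactive}|BG_c|^2. \tag{14}$$
Here $G_c$ is the restriction to $c$, and "inactive" means not active before step $m$.

*Step 2: propagation.* By (11), $\|U_m\|\le1+o(1/M)$. The same holds for the local operator $U_m^0=I-\gamma\hat T_mT$. Also $TU_m=TU_mT$ has norm at most $1-\gamma^2/2$, so $\|TU_M\cdots U_1\|$ is negligible.

If $v$ is supported on one cell, then (12) and Lemma 6.1 give $|(U_m-U_m^0)v|\le CK_{l-1}^{-1/2}|v|$. Insert this into
$$U_m\cdots U_j-U_m^0\cdots U_j^0=\sum_{i=j}^mU_m\cdots U_{i+1}(U_i-U_i^0)U_{i-1}^0\cdots U_j^0 .$$
We conclude that
$$B\text{ diffuse}\quad\Longrightarrow\quad BU_m\cdots U_j/(CM)\text{ diffuse}. \tag{15}$$

*Step 3: the noise.* Define
$$\mathcal X=\mathcal N+\max_{0\le m\le M}\mathbb E|e_m|^2+\Delta^{-1}\max_{0\le m\le M}\mathbb E|AT\theta_m|^2 .$$
This is finite, by induction on $m$ and the proposition at level $l-1$. Each increment $\theta_m-\theta_{m-1}$ lies in $\operatorname{ran}\hat T_m$. Hence (11) gives $\mathbb E|\Pi_{l-1}\theta_m|^2\lesssim\tau^2\mathcal X$. Together with (8), (10) and (12), this yields
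$$\mathbb E\|(P_{l-1}-P_0)F_{\theta_m}\|^2\lesssim\Delta\mathcal X .$$
Also $\|F_\theta\|^2/n+\|(I-P_0)F_\theta\|^2\le C|\theta|^2$. Thus $\mathbb E\mathcal N_{l-1}(h-F_{\theta_m})\lesssim\mathcal X$.

Apply the induction hypothesis to the runs in batch $m$, which are conditionally independent. For diffuse $B$ it gives
$$\mathbb ER_i^2+\mathbb E\|\zeta_m\|^2\lesssim\mathcal X,\qquad\mathbb E|\zeta_m|_B^2\lesssim\mathcal X\,\frac{\Delta_{l-1}N_{l-1}}{LN_l}\le\frac{\mathcal X\Delta}L. \tag{16}$$
We now bound the three parts of $\hat T_mG_m$.

*Pilot error.* A constant multiple of $B\hat T_m(I+A)$ is diffuse, and $T\zeta_m^\circ=0$. By (9), (11) and (16),
$$\mathbb E|B\hat T_m\mathcal C\zeta_m|^2\lesssim\frac{\mathcal X\Delta}L,\qquad\mathbb E|\hat T_m\mathcal C\zeta_m|^2\lesssim\tau^2\mathcal X+\frac{\mathcal X\Delta}L\lesssim\mathcal X\Delta .$$

*Sampling error.* Put $\beta_k=B\hat T_m\Phi_k$. Each $\hat T_m\Phi_k$ lives on one cell, so $\beta_*^2\le CK_l/K_{l-1}=Cb$. Further, $\sum_k\mathbb E|\beta_k|^2=\|B\hat T_m\|_{\rm HS}^2\le C$ and $\sum_k\mathbb E\beta_k=B\hat T_m\mathbf 1$. By (8) and (11), $\mathbb E|\sum_k\beta_k|^2\lesssim1$. Lemma 6.2, applied given the pilots, shows that
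$$\mathbb E|B\hat T_m\nu_m|^2+\sum_c\mathbb E|B(\hat T_m\nu_m)_c|^2\lesssim\frac{b\mathcal X}{N_l}.$$
Since $|\Phi|^2\le CpK_l$, we also have $\mathbb E|\hat T_m\nu_m|^2\lesssim p\tau^2\mathcal X$.

*Signal.* Write $He_{m-1}=T\theta_{m-1}+(H-T)\theta_{m-1}-H\theta^*$. The first term contains the large values created by sparsification, but it vanishes on inactive cells. By (12),
$$\mathbb E\sum_{c\ \rm inactive}|(\hat T_mHe_{m-1})_c|^2\lesssim\mathcal X\Delta .$$

Combine these bounds with (14), first for diffuse $B$ and then for the identity. By (10),
$$\mathbb E|B\xi_m|^2\lesssim\frac{\mathcal X\Delta}L+\frac{K_{l-1}}L\,\frac{b\mathcal X}{N_l}\lesssim\frac{\mathcal X\Delta}L,\qquad\mathbb E|\xi_m|^2\lesssim\frac{K_{l-1}}L(\Delta+p\tau^2)\mathcal X\lesssim\frac{\mathcal X}b .$$

*Step 4: closing the bounds.* Unroll (13), and use (15) and $\Delta\le1/b$. For diffuse $B$,
$$\mathbb E|e_m|^2\lesssim\frac{\mathcal X}b,\qquad\mathbb E|B(e_m-U_m\cdots U_1e_0)|^2\lesssim\frac{\mathcal X\Delta}L. \tag{17}$$
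Taking $B=AT/C$ gives $\mathbb E|AT\theta_m|^2\lesssim\Delta\mathcal N+\Delta\mathcal X/L$. Since $L\ge b$, we obtain $\mathcal X\lesssim\mathcal N+\mathcal X/b$. As $b\ge n^\eta$, this implies $\mathcal X\lesssim\mathcal N$.

*Step 5: the released pilots.* Each has the form $F_{\theta_M}+\tilde g$, where $\tilde g$ comes from level $l-1$. Its error is
$$F_{\theta_M}+\tilde g-P_lh=(I-P_{l-1})F_{Te_M}+\big(\tilde g-P_{l-1}(h-F_{\theta_M})\big).$$
The second term satisfies (i)–(iii) by the induction hypothesis and the averaging in (16).

The first term has norm at most $C|e_M|$. By (12), its $B$-seminorm is at most $|BTe_M|+C|ATe_M|$. Since $\|TU_M\cdots U_1\|$ is negligible, (17) proves (ii) and (iii).

Finally, $\mathbb E\xi_m=\hat T_m\mathcal C\,\mathbb E\zeta_m$. By (i) at level $l-1$, its norm is a negligible multiple of $\sqrt{\mathcal N}$. By (13), the same is true of $\mathbb ETe_M$. This proves (i). ∎

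### 6.3 Proofs of the Upper Bounds

*Proof of Theorem 4.1.* By (3) and the Lebesgue orthogonality of centered components, $\|f-P_jf\|^2\le CpK_j^{-2t}$.

We claim that $pK_{j-1}^{-2t}\le\Delta_j$ for $1\le j\le\Lambda$. With $x=K_{j-1}\in[L,K]$, the claim amounts to
$$bpx^{1-2t}\le L\qquad\text{and}\qquad b^2p^2x^{2-2t}\le LK .$$
Both left sides are monotone in $x$, so the claim follows from (6). Also $\|f\|^2\le Cp\le Cn$ and $pL^{-2t}\le1$. Hence $\mathcal N_\Lambda(f)\le C$.

By induction, a run at level $l$ reads at most $(1+2/M)^{l+1}$ times as many observations as it releases. Since $M^2N_\Lambda\le n/M$, we have $n'\ge n(1-C/M)$.

*Distance from the oracle.* For additive $F$, write $F_-=\int F\,dx^{(1)}$. The pseudo-response exceeds the oracle response by $(f-\tilde g_i)_-$. Let $\bar g$ be the average of all released pilots. Conditioning on the pilots in (5) gives
$$\mathbb E\|\hat f_1-\hat f_1^{\rm or}\|_2^2\le\frac{CJ}n\max_i\mathbb E\|f-\tilde g_i\|^2+C\,\mathbb E\|\mathcal B(f-\bar g)\|^2,$$
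where
$$\mathcal BF=\mathbb E[F_-\mid X^{(1)}]=\mu(F)+\int_0^1F_1^\circ\,dx+(AF^\circ)_1 .$$
The first term is $\lesssim J/(bn)+pK^{-2t}$, by Proposition 6.4(ii).

For the second term, note that $\|\mathcal BF\|\le C\|F\|$. By Lemma 6.1, we also have $\|\mathcal BF\|\le C|F|_B$ for a $\Lambda$-diffuse $B$. Apply the first bound to $f-P_\Lambda f$ and the second to $P_\Lambda f-\bar g$. The top-level runs are independent, so parts (i) and (iii) of the proposition give
$$\mathbb E\|\mathcal B(f-\bar g)\|^2\lesssim pK^{-2t}+\frac{\Delta_\Lambda N_\Lambda}{nL}=pK^{-2t}+\frac{bK}{nL}.$$

*Risk of the oracle.* Let $g^*$ be the Lebesgue projection of $f_1$ onto $V_J$, and let $\tilde\Gamma_J$ be the unclipped Gram matrix. Before projection onto the ball, the coefficient error is
$$\hat\Gamma_J^{-1}\Big[\frac1{n'}\sum_i\big((f_1-g^*)(X_i^{(1)})+\varepsilon_i\big)\psi(X_i^{(1)})+(\tilde\Gamma_J-\hat\Gamma_J)g^*\Big].$$
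The average has second moment at most $C(J^{-2s}+J/n)$. Clipping moves each block by no more than its distance from the population block, and that distance has second moment $O(J/n)$. This proves the stated bound.

*Memory.* Only one run per level is in progress at any time. It holds at most $pLM$ cells, with $O(b)$ numbers each. The sums in (5) take $O(J)$ numbers.

To implement this in finite precision, output zero if some $|Y_i|>n^3$. That event has probability $O(n^{-4})$. Runs within a batch do not depend on one another, so every chain of dependent updates has length $O(M^{\Lambda+1})$. Each update is linear in the responses and iterates. Its coefficients are polynomially bounded and polynomially Lipschitz in the Gram matrices.

All stored values, and the amplification of rounding errors, are therefore at most $\exp(M^{O(1)})$. Using $M^{O(1)}$ bits per number changes the output by at most $1/n$. ∎

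*Proof of Theorem 4.2.* We may assume that $\eta$ is small. Put $S_{\max}=p(np)^{1/(2t)}$. By (7),
$$S_{\max}\le n^{(2t+1)/(4t)}, \tag{18}$$
and this exponent is less than one. At $S=S_{\max}$, the last two terms of $\Psi$ are at most $1/n$. So we may assume $S\le S_{\max}$.

Let $K_*=(nS)^{1/(2t+1)}$. Take $b=M\lceil n^{\eta/10}\rceil$ and $L=\lceil b^8S/p\rceil$. Let $\Lambda\ge0$ be the least integer with $K\ge b^2K_*$. From $S/p\ge p^{1/(2t)}$ and (7),
$$(S/p)^{2t}\ge p,\qquad K_*(S/p)^{2t-1}\ge pn^{1/(2t+1)}\ge p^2,\qquad K_*^{2t-1}\ge p^2 .$$
These give the first two conditions in (6). For the third, there are two cases.

If $\Lambda\ge1$, then $K\le b^3K_*$. Hence
$$\frac{M^3bpK^2}L\le\frac{M^3}b\,np^2K_*^{1-2t}\le n,\qquad\frac{bK}{nL}\le b^{-4}pK_*^{-2t}\le\frac\Psi b .$$
If $\Lambda=0$, then $K=L$ and the third condition follows from (18). In this case $bK/(nL)=b/n\le\Psi/b$.

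In both cases $pK^{-2t}+J/(bn)\le C\Psi/b$. Theorem 4.1, with $\eta/10$ in place of $\eta$, gives $\mathbb E\|\hat f_1-\hat f_1^{\rm or}\|_2^2\lesssim\Psi/b$ and oracle risk at most $C\Psi$. The memory is $\lesssim b^9S$, which is below $n^\eta S$ for large $n$. ∎

### 6.4 Proof of the Lower Bound

By rescaling, take $\sigma=1$. For an integer $K\ge1$, put $d=2(p-1)K$ and
$$\phi(\boldsymbol x)=\sqrt{2/d}\,\big(\cos2\pi jx^{(k)},\ \sin2\pi jx^{(k)}\big)_{1\le j\le K,\ 2\le k\le p}\in\mathbb R^d .$$
Then $|\phi|=1$ and $\int\phi\phi^\top=I/d$. Draw $\omega\sim N(0,I_d)$ once, before the stream begins. Write
$$u=\langle\omega,\phi(\boldsymbol x)\rangle,\qquad z=\cos2\pi x^{(1)},\qquad a=\frac1{8\log n}.$$
Given $\omega$, let the data follow
$$\rho=1+az\sin u,\qquad f=\vartheta F,\qquad F=u-ae^{-1/2}z,\qquad\varepsilon\sim N(0,1). \tag{19}$$
Assumption 2 holds, and $(X^{(2)},\dots,X^{(p)})$ is uniform for every $\omega$. The target $f_1=-\vartheta ae^{-1/2}z$ does not depend on $\omega$. Its coefficient is chosen so that $\mathbb E_\omega[\rho F]=0$ at every point. On average, the confounding cancels the target.

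**Proposition 6.5.** *Suppose $d\le n$ and $0\le\vartheta\le\sqrt a$. If $\chi\in\{0,1\}$ is the output of an $S$-bit one-pass algorithm under (19), then*
$$\Big|\frac{\partial}{\partial\vartheta}\mathbb E_\vartheta\chi\Big|\le C\sqrt{\frac{nS\log^3n}d}+C\vartheta\sqrt n,$$
*where the expectation includes $\omega$.*

*Proof.* Fix the seed. Write $\varepsilon_i=\varepsilon_i^{\rm a}+\varepsilon_i^{\rm b}$ with independent $N(0,1/2)$ summands. A subscript $i$ denotes evaluation at $\boldsymbol X_i$. Differentiating the Gaussian likelihood and using symmetry,
$$\frac{\partial}{\partial\vartheta}\mathbb E_\vartheta\chi=2\,\mathbb E\Big[\chi\sum_{i=1}^n\varepsilon_i^{\rm b}F_i\Big]. \tag{20}$$

*Step 1: splitting the score.* Primes denote derivatives in $u$. We have $\rho F=u\rho-\rho'+q$, where
$$q=az(\cos u-e^{-1/2})-a^2e^{-1/2}z^2\sin u .$$
For fixed $z$, the function $q$ has mean zero under $N(0,1)$. Stein's equation $uq_1-q_1'=q$ is solved by
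$$q_1(u)=\int_0^1\mathbb E\,q'\big(vu+\sqrt{1-v^2}\,G\big)\,dv,\qquad G\sim N(0,1).$$
Put $\lambda=1+q_1/\rho$. Then $\lambda$, $\lambda'$ and $\lambda''$ are bounded by $C$, and
$$F=u\lambda-\lambda'-\lambda\rho'/\rho. \tag{21}$$

Divide the stream into at most $2n/d$ consecutive blocks of length at most $d$. Within one block, let $Y_i^{\rm a}=\vartheta F_i+\varepsilon_i^{\rm a}$ and $\mathcal D=(\boldsymbol X_i,Y_i^{\rm a})_i$. Up to a constant, the log-likelihood of $\mathcal D$ is
$$\mathcal L(\omega)=\sum_i\big(\log\rho_i-(Y_i^{\rm a}-\vartheta F_i)^2\big).$$
Its gradient is $\nabla\mathcal L=\sum_i\ell_i\phi_i$, where $\ell_i=\rho_i'/\rho_i+2\vartheta\varepsilon_i^{\rm a}$. Define
$$w_i=\langle\omega-\nabla\mathcal L,\phi_i\rangle,\qquad g_i=w_i\lambda_i-\lambda_i'.$$
By (21) and $|\phi_i|=1$, the contribution of the block to the sum in (20) is
$$\sum_i\varepsilon_i^{\rm b}g_i+\sum_{i\ne j}\varepsilon_i^{\rm b}\lambda_i\ell_j\langle\phi_i,\phi_j\rangle+2\vartheta\sum_i\varepsilon_i^{\rm a}\varepsilon_i^{\rm b}\lambda_i=:I_1+I_2+I_3 .$$
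Summed over all blocks, $I_3$ has $L^2$ norm at most $C\vartheta\sqrt n$.

Let $\Gamma=\sum_i\phi_i\phi_i^\top$ over the block, so that $\|\mathbb E\Gamma\|\le1$. The matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P(\|\Gamma\|\ge x)\le d(e/x)^x$ for $x\ge e$. Thus $\|\Gamma\|\le\log n$ except with negligible probability. Also $\|\Gamma\|\le n$ always.

*Step 2: the term $I_2$.* Let $U_j=\sum_{i<j}\varepsilon_i^{\rm b}\lambda_i\phi_i$ and $V_j=\sum_{i<j}\ell_i\phi_i$, with sums inside the block. Then
$$I_2=\sum_j\big(\ell_j\langle U_j,\phi_j\rangle+\varepsilon_j^{\rm b}\lambda_j\langle V_j,\phi_j\rangle\big).$$
Given $(\omega,\Sigma_{j-1})$, the pair $(U_j,V_j)$ is independent of all variables drawn from time $j$ on, and these determine $\chi$. In $\mathbb E[\chi I_2]$ we may therefore replace $U_j,V_j$ by their conditional means $\bar U_j,\bar V_j$ given $(\omega,\Sigma_{j-1})$.

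Given $\omega$ and all the $\phi_i$, the pairs $(\varepsilon_i^{\rm b}\lambda_i,\ell_i)$ are independent, centered and $C$-sub-Gaussian. The centering of $\ell_i$ uses $\int\rho'\,dx^{(1)}=0$. So $U_j$ and $V_j$ are conditionally $C\|\Gamma\|$-sub-Gaussian. Lemma 6.3(a) and Jensen's inequality give
$$\mathbb E|\bar U_j|^2+\mathbb E|\bar V_j|^2\le CS\log n .$$
After the replacement, the summands form a martingale difference sequence over the whole stream. Each has second moment at most $CS\log n/d$, because $\mathbb E\phi_j\phi_j^\top=I/d$. The total contribution of the terms $I_2$ to (20) is thus at most $C\sqrt{nS\log n/d}$.

*Step 3: the term $I_1$.* Let $\Sigma^-$ and $\Sigma^+$ be the states at the two ends of the block. Put $\bar I_1=\mathbb E[I_1\mid\omega,\Sigma^-,\Sigma^+]$. Given $\omega$, the states form a Markov chain. Hence $\mathbb E[\chi I_1]=\mathbb E[\chi\bar I_1]$. Since $\mathbb E[I_1\mid\omega,\Sigma^-]=0$, the variables $\bar I_1$ from different blocks are orthogonal. It remains to prove
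$$\mathbb E\bar I_1^2\le CS\log^3n. \tag{22}$$

The vector $\varepsilon^{\rm b}$ of the block is independent of $(\omega,\Sigma^-,\mathcal D)$. Given $\mathcal D$ and $\Sigma^-=\varsigma$, the state $\Sigma^+$ is a function of $\varepsilon^{\rm b}$ alone. Let $D_\varsigma$ be the covariance matrix of $\mathbb E[\varepsilon^{\rm b}\mid\Sigma^+]$ for that function. It depends on $\mathcal D$ and $\varsigma$, but not on $\omega$. We have $D_\varsigma\preceq I$, and $\operatorname{tr}D_\varsigma\le S$ by Lemma 6.3(a). Conditioning additionally on $\mathcal D$ gives
$$\mathbb E\bar I_1^2\le\mathbb E\big[g^\top D_{\Sigma^-}\,g\big]\le\mathbb E\max_\varsigma g^\top D_\varsigma g .$$
The maximum accounts for whatever the algorithm learned about $\omega$ in earlier blocks.

The event $\|\Gamma\|>\log n$ contributes negligibly, since $\mathbb E[|g|^2\mid(\phi_i)_i]\le Cn^3$. Fix $\mathcal D$ outside this event. The conditional density of $\omega$ is proportional to $\exp(\mathcal L(\omega)-|\omega|^2/2)$, and
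$$\|\nabla^2\mathcal L\|\le(2a+2\vartheta^2)\|\Gamma\|\le\tfrac12 .$$
This law is $\frac12$-strongly log-concave. Under such a law, every centered 1-Lipschitz function is 2-sub-Gaussian, by the Bakry–Émery criterion and Herbst's argument (Ledoux, 2001, Chapter 5). Integration by parts gives $\mathbb E[w_i\mid\mathcal D]=\mathbb E[g_i\mid\mathcal D]=0$.

Define $g^\dagger$ as $g$ with each $w_i$ truncated to $[-\log n,\log n]$. Each $w_i$ is 2-Lipschitz in $\omega$, so $\mathbb E[|g-g^\dagger|^2\mid\mathcal D]\le1$. The maps $\omega\mapsto(u_i)_i$ and $\omega\mapsto(w_i)_i$ are $2\sqrt{\log n}$-Lipschitz. Therefore $g^\dagger$ is $C\log^{3/2}n$-Lipschitz.

It follows that, given $\mathcal D$, the vector $g^\dagger-\mathbb E[g^\dagger\mid\mathcal D]$ is $C\log^3n$-sub-Gaussian. It differs from $g$ by a vector of second moment at most one. Lemma 6.3(b) now proves (22). Summing over the blocks completes the proof. ∎

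*Proof of Theorem 4.3.* First take a uniform design and $\alpha=f_2=\dots=f_p=0$. The classical univariate lower bound over $\mathcal W(s,Q)$ gives $\mathcal R\ge cn^{-2s/(2s+1)}$ (Stone, 1982; Tsybakov, 2009).

Next, apply the Varshamov–Gilbert lemma to the first $\lceil CS\rceil$ coefficients. It gives at least $2^{S+1}$ elements of $\mathcal W(s,Q)$ at mutual distance at least $cS^{-s}$. For a fixed seed, the estimator has at most $2^S$ possible outputs. So at least half of these elements are at distance $cS^{-s}/2$ or more from every output. This gives $\mathcal R\ge cS^{-2s}$.

For the third term we may assume $S\le S_{\max}$, since otherwise that term is at most $1/n$. Use (19) with
$$K=\big\lceil(nS)^{1/(2t+1)}\big\rceil,\qquad\delta^2=\frac{c_0\,p\,(nS)^{-2t/(2t+1)}}{\log^3n},$$
where $c_0\le1$ is a small constant. By (18), $d\le4S_{\max}\le n$. By (7), $\delta^2\sqrt n\le c_0$. Also $\delta^2nS\log^3n/d\le c_0$. Integrating Proposition 6.5 over $\vartheta\in[0,\delta]$ shows that every $S$-bit test satisfies
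$$|\mathbb E_\delta\chi-\mathbb E_0\chi|\le C\sqrt{c_0}\le\tfrac12. \tag{23}$$

With probability at least $1-pe^{-cK}=1-o(1)$, each of the $p-1$ coordinate groups of $\omega$ has squared norm at most $8K$. On this event, each nuisance component has squared Sobolev norm at most $C\delta^2K^{2t}/p\le Q^2$. Assumption 3 then holds for both $\vartheta=0$ and $\vartheta=\delta$.

The two targets are $0$ and a function of norm $\delta_1=\delta a/\sqrt{2e}$. Suppose an estimator has maximal risk at most $\delta_1^2/100$. By Markov's inequality, the test $\chi=\mathbb 1\{\|\hat f_1\|_2>\delta_1/2\}$ has $\mathbb E_\delta\chi-\mathbb E_0\chi\ge0.9$. This contradicts (23). Hence
$$\mathcal R(n,p,S)\ge\frac{\delta_1^2}{100}\ge\frac{c\,p\,(nS)^{-2t/(2t+1)}}{\log^5n}.\qquad∎$$
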